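# Hidden features of infinitely wide deep stable neural networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The infinitely wide limit of a deep neural network with iid $\alpha$-stable parameters is a stable process. Such priors were introduced in the hope that their hidden units, which keep non-vanishing weights in the limit, would act as learnable features. We study whether the output of the limiting network determines these units, for the tanh activation. For $1<\alpha<2$, one sample path on an arbitrarily small open set almost surely determines each of the infinitely many hidden units from the third layer up, together with the weights joining them. The threshold is sharp. On a bounded set no first-layer unit is determined, and on a bounded interval away from the origin no second-layer unit is determined either. On the whole input space, in dimension at least two and for every $\alpha<2$, the path determines the depth and all weights and biases. Thus, with bounded inputs, the posterior learns the deep hidden features exactly, although it never learns those of a shallow network exactly.

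## 1 Introduction

Wide neural networks (NNs) with independent and identically distributed (iid) Gaussian parameters converge to Gaussian processes (Neal, 1996; Matthews et al., 2018). Individual hidden units do not survive this limit. Each has a vanishing influence on the output, so that data say nothing about it. MacKay (1998) asked whether the limit had discarded what NNs were meant to do, namely to discover features. Neal (1996) had proposed stable weights as a remedy, and Favaro, Fortini and Peluchetti (2020) proved that deep NNs with such weights converge to stable processes.

Neal's reasoning can be seen with one hidden layer. Let $\phi=\tanh$, let the $u_j$ be iid symmetric affine functions, and let the $w_j$ be iid symmetric $\alpha$-stable with $\alpha<2$. Sort the units by $|w_j|$ and absorb the signs into the $u_j$. Then, as $n\to\infty$,
$$
b+n^{-1/\alpha}\sum_{j=1}^n w_j\phi(u_j(x))\ \overset{w}{\longrightarrow}\ b+\sum_{j\ge1}W_j\phi(u_j(x)),
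$$
where $W_j$ is of order $j^{-1/\alpha}$. Every unit keeps a positive weight, and Neal suggested that these units represent hidden features.

However, data reveal at most the sum of the series. Its terms can be learned only if they are functions of the sum. This is far from clear, since any given unit is approximated arbitrarily well by infinitely many others.

We study this question for the limit of Favaro et al. (2020) with $\phi=\tanh$ and any number of layers. We obtain three results.

i) For $1<\alpha<2$, the output on any open set determines every hidden unit in layers $3,4,\dots$, and its outgoing weight.

ii) The output on a bounded set determines no unit of layer $1$. With one-dimensional inputs bounded away from the origin, and $1<\alpha<2$, it determines no unit of layer $2$.

iii) The output on all of $\mathbb R^I$, $I\ge2$, determines the whole network.

So, on bounded domains, exact recovery of features fails for the shallow networks that Neal considered and is restored by depth.

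The mechanism behind i) is the roughness of deep units. Among the infinitely many descendants of a unit, a few have huge weights and produce tiny, very steep steps. Such a step reaches the output multiplied by the back-propagated gradient of the unit. The statistics of the steps therefore carry information about the gradients, and we show that this information suffices to separate the units.

Section 2 collects facts on stable series and Section 3 defines the network. Section 4 states the results and derives the first from five lemmas. Sections 5, 6 and 7 discuss earlier work, Bayesian consequences and open questions. The Supplementary Material (SM A, B, C) contains the remaining proofs.

## 2 Stable series

Let $0<\alpha<2$ and $\langle z\rangle=1+|z|$. We write $\mathrm{St}(\alpha,\sigma)$ for the law with characteristic function $e^{-\sigma^\alpha|t|^\alpha}$. Its density is bounded above and below by multiples of $\langle z\rangle^{-1-\alpha}$.

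Fix $\sigma_w,\sigma_b>0$. Let $W_1>W_2>\cdots$ be the points of a Poisson process on $(0,\infty)$ with intensity
$$
\nu(dW)=\kappa W^{-1-\alpha}dW,\qquad \int(1-\cos W)\,\nu(dW)=\sigma_w^\alpha .
$$
Almost surely (a.s.), $j^{1/\alpha}W_j$ converges to a positive constant. Attach iid marks $m_j$ to the points, and let $\mu$ be the intensity of $\Pi=\{(W_j,m_j)\}$. We use three standard facts (Samorodnitsky and Taqqu, 1994, Section 1.4; Last and Penrose, 2017).

**LePage series.** If the $A_j$ are iid symmetric marks with $\|A\|_\alpha=(\mathbb E|A|^\alpha)^{1/\alpha}<\infty$, then $\sum_jW_jA_j$ converges a.s. and
$$
\sum_jW_jA_j\sim \mathrm{St}(\alpha,\sigma_w\|A\|_\alpha).\tag{1}
$$

**Mecke's formula.** For $\Psi\ge0$, $\mathbb E\sum_{z\in\Pi}\Psi(z,\Pi)=\int\mathbb E\Psi(z,\Pi\cup\{z\})\,\mu(dz)$. Restricting to configurations with exactly one point in a set $\mathcal A$ gives
$$
\mathbb E\Psi(\Pi)\ge\int_{\mathcal A}\mathbb E[\Psi(\Pi\cup\{z\});\ \Pi\cap\mathcal A=\emptyset]\,\mu(dz).\tag{2}
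$$

**Exponentials.** For complex $k\in L^2(\mu)$, the martingale limit
$$
\mathcal E(k)=\lim_{\eta\downarrow0}\ e^{-\int_{W>\eta}k\,d\mu}\prod_{W_j>\eta}(1+k(W_j,m_j))
$$
exists in $L^2$, has mean one, and satisfies
$$
\mathbb E\big[\mathcal E(k)\overline{\mathcal E(\tilde k)}\big]=e^{(k,\tilde k)_\mu},\qquad (k,\tilde k)_\mu=\int k\,\overline{\tilde k}\,d\mu.\tag{3}
$$

## 3 Deep stable networks

Let $\phi=\tanh$, let $I\ge1$ be the input dimension, and let $L\ge2$ be the depth. The units form a tree whose root is in layer $L$. Each unit $v$ in a layer $l\ge2$ has children $v1,v2,\dots$ in layer $l-1$. The pre-activations are
$$
u_v(x)=b_v+w_v\cdot x\quad(l=1),\qquad u_v(x)=b_v+\sum_{j\ge1}W_{vj}\,\phi(u_{vj}(x))\quad(l\ge2).\tag{4}
$$
The biases are $\mathrm{St}(\alpha,\sigma_b)$, the coordinates of $w_v$ are $\mathrm{St}(\alpha,\sigma_w)$, and each sequence $(W_{vj})_j$ is a copy of $(W_j)_j$. All of these are independent. The output $f$ is the pre-activation of the root.

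**Lemma 1.** *Almost surely, all the series in (4) converge uniformly on $\mathbb R^I$. In particular, every $u_v$ is continuous.*

The proof is in SM C. We write $u^{(l)}$ for a generic pre-activation in layer $l$, and $h^{(l)}=\phi(u^{(l)})$. These processes are symmetric. By (1),
$$
-\log\mathbb E e^{\mathrm i\sum_rt_ru^{(l)}(x_r)}=\sigma_b^\alpha\Big|\sum_rt_r\Big|^\alpha+\sigma_w^\alpha\,\mathbb E\Big|\sum_rt_rh^{(l-1)}(x_r)\Big|^\alpha .
$$
This is the recursion of Favaro et al. (2020), so $f$ is their infinitely wide limit. Taking the hidden weights positive and decreasing removes the sign and permutation symmetries of the network.

A random variable is *determined* by the restriction $f|_D$ if it equals a.s. a measurable function of $f|_D$. That function may depend on $(\alpha,\sigma_w,\sigma_b,L)$. We use the Lusin–Souslin theorem: an injective Borel map between standard Borel spaces has a Borel inverse on its image (Kechris, 1995, Section 15).

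## 4 Recovery of the hidden units

### 4.1 Local recovery: $l\ge3$

**Theorem 1.** *Let $1<\alpha<2$, and let $D\subset\mathbb R^I$ be open and non-empty. For every unit $v$ in layers $3,\dots,L-1$, the weight $W_v$ and the function $u_v|_D$ are determined by $f|_D$. So is the bias of every unit in layers $4,\dots,L$. Moreover, the laws of $f|_D$ for different depths $L\ge2$ are mutually singular.*

We work on a segment in $D$ along which only the first coordinate varies, and does not vanish. We call this coordinate $x$. The other coordinates only change the scale of the first-layer biases. Put
$$
\Delta g(x)=g(x+\delta)-2g(x)+g(x-\delta),
$$
and let $s_l(x)$ be the scale parameter of the stable variable $\Delta u^{(l)}(x)$.

Consider a unit in layer $l+1\ge4$, with pre-activation $F=b+\sum_jW_j\phi(u_j)$. At a point $x$, define
$$
S_j=W_j\phi'(u_j),\qquad z_j=2\alpha\,\phi(u_j)S_j^{\alpha-1},
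$$
and, for $t\in\mathbb R$,
$$
V_t(x)=\lim_{\eta\downarrow0}\Big(\sum_{W_j>\eta}S_j^\alpha|1-tz_j|^\alpha-\mathbb E\sum_{\eta<W_j\le1}S_j^\alpha\Big).\tag{5}
$$
The compensation is needed because $\sum_jS_j^\alpha=\infty$. For $t=0$ the limit exists a.s. by martingale convergence. For other $t$ it exists because $\sum_jS_j^\alpha|z_j|\le2\alpha\sum_jW_j^{2\alpha-1}<\infty$.

SM A proves five lemmas. Lemmas L1)–L3) are moment estimates. They give, as $\delta\to0$,
$$
s_l^\alpha\asymp\delta^{1+\alpha}\log^{l-3}(1/\delta)\quad(l\ge3),\qquad s_2=o(s_3).\tag{6}
$$
The other two lemmas hold for $l\ge3$.

- **L4)** Let $u=u^{(l)}$ and $x\ne\tilde x$. As $\delta\to0$,
$$
\Big(u(x),u(\tilde x),\frac{\Delta u(x)}{s_l(x)},\frac{\Delta u(\tilde x)}{s_l(\tilde x)}\Big)\overset{w}{\longrightarrow}(u(x),u(\tilde x),\zeta,\tilde\zeta),
$$
where $\zeta,\tilde\zeta$ are iid $\mathrm{St}(\alpha,1)$ and independent of $u$.
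- **L5)** For every $t$ and $x$, the variable $V_t(x)$ is determined by the process $F+tV_0$ on any neighbourhood of $x$.

Thus $V_0$ is a local volatility of $F$. It is itself a network with the same hidden units as $F$, and the proof uses L5) twice.

*Proof of Theorem 1.* By L5) with $t=0$, $F$ determines $V_0$, and hence $F+tV_0$ for all $t$. By L5) again, $F$ determines
$$
\Lambda(t)=V_t(x)-V_0(x)=\sum_jS_j^\alpha\big(|1-tz_j|^\alpha-1\big)
$$
for rational $t$, and then for all $t$ by continuity.

The $z_j$ tend to zero. Given the weights they are independent with continuous laws, so they are a.s. non-zero and distinct. Hence $\Lambda$ is real-analytic outside the discrete set $\{1/z_j\}$. Near $1/z_j$ it equals $S_j^\alpha|1-tz_j|^\alpha$ plus an analytic function. Since $1<\alpha<2$, this is a singularity, whose position and amplitude give $(z_j,S_j)$. Then
$$
\phi(u_j(x))=\frac{z_j}{2\alpha S_j^{\alpha-1}},\qquad W_j=\frac{S_j}{1-\phi(u_j(x))^2}.
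$$
Sorting by $W_j$ restores the labels $j$, and $b=F(x)-\sum_jW_j\phi(u_j(x))$.

We do this at a countable dense set of points of $D$ and use continuity. This shows that $F|_D$ determines $b$ and all pairs $(W_j,u_j|_D)$. Descending from the root proves the first two assertions.

Finally, let $L>L'\ge2$ and let $J$ be a compact interval in the segment. Consider $|J|^{-1}\int_J\cos(\Delta f/s_L)\,dx$. At depth $L$ it converges in probability to $e^{-1}$, by L4). At depth $L'$ it converges in probability to $1$, by (6). The two laws are therefore singular. ∎

### 4.2 Local recovery: $l\le2$

For a hidden unit $v$, let $\Theta_v$ consist of $W_v$ and all the parameters that define $u_v$.

**Theorem 2.** *Let $D$ be bounded, and suppose that one of the following holds:*

*a) $v$ is in layer $1$, with any $I\ge1$ and $0<\alpha<2$;*

*b) $v$ is in layer $2<L$, with $I=1$ and $1<\alpha<2$, and $D$ lies in a compact interval not containing $0$.*

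*Then the conditional law of $\Theta_v$ given $f|_D$ is a.s. absolutely continuous with respect to its prior law. In particular, the conditional laws of $W_v$ and of each $u_v(x)$ have no atoms.*

The proof, in SM B, shows that the law of the parent of $v$ is quasi-invariant under all sufficiently smooth shifts. The small siblings of $v$ can then compensate for any change in $v$. Part b) shows that layer $3$ in Theorem 1 cannot be replaced by layer $2$.

### 4.3 Global recovery

**Theorem 3.** *Let $I\ge2$. There is one Borel map which, for every $0<\alpha<2$, $\sigma_w,\sigma_b>0$ and $L\ge2$, a.s. sends $f|_{\mathbb R^I}$ to the depth $L$ and all the weights and biases in (4).*

The proof, in SM C, sends the input to infinity along a hyperplane on which one first-layer unit is constant. All other first-layer units saturate, and a network of width one remains.

## 5 Related work

Stable limits of shallow NNs go back to Neal (1996) and Der and Lee (2006). The deep case is due to Favaro et al. (2020, 2023). It was extended to other heavy-tailed weights by Jung et al. (2023), and to convergence in function spaces by Soto (2024). These results concern the law of the output.

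Lee et al. (2023) and Loría and Bhadra (2025) represent such limits as Gaussian processes with random kernels. They observe that the posterior of the kernel depends on the data. That property is weaker than recovery, as Theorem 2 shows. To our knowledge, whether the output determines the hidden units of a deep stable process had not been decided in either direction.

Identifiability of finite tanh networks was proved by Sussmann (1992) for one hidden layer and by Fefferman (1994) for generic deep networks. See Vlačić and Bölcskei (2021) for a general theory. A finite tanh network is analytic, so its local and global identifiability are the same question. Theorems 2 and 3 show that they differ at infinite width. Lemma 2 in SM C is the width-one case of Fefferman's argument. The non-uniqueness in Theorem 2 has a deterministic precedent in the vanishing series of simple fractions of Wolff (1921). Quasi-invariance of stable laws was studied by Zinn (1975).

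The proof of Theorem 1 draws on two ideas from the statistics of processes. Volatility can be estimated from the empirical characteristic function of increments (Todorov and Tauchen, 2012). The volatility of a noise-free observation is also a further observation (see Joannides and LeGland, 1997). Here there are infinitely many latent processes, they are not given by a stochastic differential equation, and their total volatility diverges.

Lemma L1) is related to conditional moments of stable vectors (Samorodnitsky and Taqqu, 1994, Chapter 5). The weight $|\phi|^{\alpha-q}$ used there also occurs in the path moments by which arXiv:2612.46779 computes Lyapunov exponents.

## 6 Applications

### 6.1 Bayesian inference

Let $y_i=f(x_i)+\varepsilon_i$. The inputs $x_i$ are iid with support $D$, the errors are iid centered Gaussian, and inputs, errors and network are independent.

**Corollary.** *For prior-almost every network and almost every data sequence, the following hold as the sample size grows.*

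*i) If $1<\alpha<2$ and $D$ contains a closed ball $K$ of positive radius, the posterior of $(W_v,u_v|_K)$ converges weakly to the point mass at the truth, for every $v$ in layers $3,\dots,L-1$.*

*ii) In cases a) and b) of Theorem 2, the posterior of $\Theta_v$ converges weakly to a law without atoms.*

*iii) If $D=\mathbb R^I$ with $I\ge2$, the posterior of every weight and bias is consistent.*

*Proof.* This is the argument of Doob (1949). By the law of large numbers, the infinite data sequence determines the average of $f$ over every rational ball of positive probability. By continuity it determines $f|_D$. Conversely, the data depend on the network only through $f|_D$. By martingale convergence, the posterior of any parameter converges weakly to its conditional law given $f|_D$. Theorems 1–3 identify that law. ∎

### 6.2 Depth selection

Let $1<\alpha<2$, let $D$ have non-empty interior, and place a prior on $L\ge2$. The laws of $f|_D$ for different depths are mutually singular, so the same argument shows that the posterior of $L$ is consistent. By (6), each further layer beyond the third leaves one more logarithmic factor in the local roughness of the output.

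## 7 Conclusions

The deep hidden units of an infinitely wide stable network can be recovered from an arbitrarily small piece of its output. The first-layer units cannot be recovered from any bounded piece.

Several questions remain open. We have treated only tanh, and the proof of Theorem 1 needs $\alpha>1$. We do not know whether second-layer units are determined on bounded open sets when $I\ge2$. Finally, the results are qualitative: they give neither rates of posterior concentration nor an efficient estimator.

---

# Supplementary Material

## A Local recovery: $l\ge3$

Here $1<\alpha<2$, and $J$ is a compact interval of length at most $1/2$ not containing $0$. All estimates are uniform over small $\delta$ and over points in a small neighbourhood of $J$. The constants $c,C>0$ may depend on the segment, the layer, the hyperparameters and the exponents involved.

Put $\lambda=\log(1/\delta)$. A dot denotes $d/dx$. A tilde denotes evaluation at a second point $\tilde x\neq x$, and $d=|x-\tilde x|$. We write
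$$
u=u^{(l)}=b+U,\qquad h=\phi(u),\qquad g=h^{(l-1)},
$$
where $U=wx$ if $l=1$. Since $\langle U\rangle\le\langle s\rangle\langle s-U\rangle$, averaging over the bias gives, for $\Psi\ge0$,
$$
\mathbb E_b\Psi(b+U)\le C\langle U\rangle^{-\alpha}\int\Psi(s)\langle s\rangle^\alpha ds.\tag{7}
$$
Define
$$
\rho=e^{-|u|}|\dot u|,\quad Q=1\wedge\int_{x-\delta}^{x+\delta}\rho,\quad X=\big(e^{-|u|}|\Delta u|\wedge Q\big)+Q^2,\quad r_l=(\delta^{1+\alpha}\lambda^{l-3})^{1/\alpha}.
$$
We first prove the following estimates.

- **L1)** Let $(G,A,\tilde A)$ be symmetric, where $G$ is a scalar or a vector in $\mathbb R^2$ with $0<|G|\le2$, and $A,\tilde A\in L^\alpha$. Let $(U,Y,\tilde Y)=\sum_jW_j(G_j,A_j,\tilde A_j)$. For $\alpha/2<p<\alpha$,
$$
\mathbb E\big[|Y\tilde Y|^p\langle U\rangle^{-\alpha}\big]\le C\|A\|_\alpha^p\|\tilde A\|_\alpha^p+C\,\mathbb E\big[|A\tilde A|^p|G|^{\alpha-2p}\big].
$$
- **L2)** The process $u$ is absolutely continuous and $\mathbb EQ^2\le C\delta^2$. If $l=1$, then $\mathbb EQ^{2\alpha}\le C\delta^{2\alpha}\lambda$. If $l\ge2$ and $q>1+\alpha$, then $\mathbb EQ^q\le C\delta^{1+\alpha}\lambda^{l-2}$. For each $l$ there is $p>(1+\alpha)/2$ such that $\mathbb E(Q\tilde Q)^p\le C\delta^{2p}d^{-C}$.
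- **L3)** For $l\ge2$, we have $s_l\le Cr_l$, $s_{l+1}\ge cr_{l+1}$ and $\mathbb EX\le Cr_l$. There is $\beta\in(\alpha/2,1)$ such that $\mathbb E(X\tilde X)^\beta\le Cr_l^{2\beta}d^{-C}$.

### A.1 Proof of L1)

By homogeneity assume $\|A\|_\alpha=\|\tilde A\|_\alpha=1$. Call a point large if $W\max(|A|,|\tilde A|)>1$. The number $N$ of large points is Poisson with bounded mean. Since $p<\alpha$, the $\mu$-integrals of $|WA|^p$ and $|W\tilde A|^p$ over the large points are bounded. The sums $Y_0,\tilde Y_0$ over the other points are independent of the large points and have bounded fourth moments. Now
$$
|Y\tilde Y|^p\le(N+1)^{2p}\Big(|Y_0|^p+\sum_{\rm large}|W_jA_j|^p\Big)\Big(|\tilde Y_0|^p+\sum_{\rm large}|W_j\tilde A_j|^p\Big).
$$
By Mecke's formula, all terms have bounded total expectation except those that use the same large point twice.

For those we keep the weight, and use $\langle U+WG\rangle^{-\alpha}\le\langle U\rangle^p\langle WG\rangle^{-p}$. Mecke's formula bounds their contribution by
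$$
\mathbb E\big[(N+2)^{2p}\langle U\rangle^p\big]\ \mathbb E\Big[|A\tilde A|^p\int_0^\infty W^{2p}\langle WG\rangle^{-p}\nu(dW)\Big].
$$
The first factor is bounded by Hölder's inequality. The inner integral equals $C|G|^{\alpha-2p}$, because $p<\alpha<2p$. ∎

Taking $\tilde A=A$, we obtain for $\alpha<q<2\alpha$
$$
\mathbb E\big[|Y|^q\langle U\rangle^{-\alpha}\big]\le C\,\mathbb E\big[|A|^q|G|^{\alpha-q}\big].\tag{8}
$$

### A.2 Proof of L2)

**One point.** We show by induction that, for $y\ge2$,
$$
\mathbb E\big[\langle U\rangle^{-\alpha};|\dot u|>y\big]\le\begin{cases}Cy^{-2\alpha},&l=1,\\ Cy^{-1-\alpha}\log^{l-2}y,&l\ge2,\end{cases}\tag{9}
$$
$$
\mathbb E\big[|h|^\alpha;|\dot h|>y|h|\big]\le Cy^{-1-\alpha}\log^{l-1}y.\tag{10}
$$
For $l=1$, (9) holds because $\dot u=w$, $U=wx$, and $x$ is bounded away from zero.

Assume (9) at layer $l$. Since $\dot h/h=2\dot u/\sinh 2u$, the event in (10) is $|\sinh2u|<2r$, with $r=|\dot u|/y$. By (7), the left side of (10) is at most $C\,\mathbb E[\langle U\rangle^{-\alpha}\min(r^{1+\alpha},r)]$. Integrating (9) gives (10).

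Assume (10) at layer $l-1$. As $\alpha<2<1+\alpha$, it gives $\mathbb E\dot g^2\le C$. Hence $\sum_jW_j\dot g_j$ converges a.s. in $L^2(J)$ and at each fixed point, and it is the derivative of $u$. Split $\dot g$ according to whether $|\dot g|\le y|g|$. Apply (8) with $G=g$ to the first part with some $q\in(1+\alpha,2\alpha)$, and to the second part with $q=2$. By (10), the right side of (8) is at most $Cy^{q-1-\alpha}\log^{l-2}y$ in both cases. Markov's inequality gives (9) at layer $l$.

By (7),
$$
\Pr(\rho>y)\le Cy^{-1}\mathbb E\big[\langle U\rangle^{-\alpha}|\dot u|;|\dot u|>y\big],
$$
so the tail of $\rho$ also obeys the bound (9). Let $\Psi(t)=t^q$ on $[0,1]$, continued by its tangent line. Jensen's inequality gives $\mathbb EQ^q\le\sup_x\mathbb E\Psi(2\delta\rho(x))$. Integrating the tail of $\rho$ gives the three one-point bounds.

**Two points.** Put $\mathbf U=(U,\tilde U)$ and $\mathbf h=(h,\tilde h)$. We show that at every layer each of the following holds for some $p\in((1+\alpha)/2,\alpha)$:
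$$
\mathbb E\big[|\dot u(x)\dot u(\tilde x)|^p\langle\mathbf U\rangle^{-\alpha}\big]\le Cd^{-C},\tag{11}
$$
$$
\mathbb E\big[|\dot h(x)\dot h(\tilde x)|^p|\mathbf h|^{\alpha-2p}\big]\le Cd^{-C}.\tag{12}
$$
For $l=1$, (11) holds since $2p-\alpha<\alpha$. By L1), (12) at layer $l-1$ implies (11) at layer $l$.

It remains to deduce (12) from (11) at the same layer. First, the stable variable $U-\tilde U$ has scale at least $cd$. This is clear for $l=1$. If it holds at one layer, then with probability bounded below $|u|,|\tilde u|\le C$ and $|u-\tilde u|\ge cd$. Hence $\|h-\tilde h\|_\alpha\ge cd$, which is the claim at the next layer.

Let (11) hold with exponent $p_1$. Take $(1+\alpha)/2<p<p_1$ and put $\eta=2p-1-\alpha$. We have $|\mathbf h|\ge c\min(1,|u|+|U-\tilde U|)$, and the same with $\tilde u$ in place of $u$. Applying (7) at the point where $|U|$ is larger gives
$$
\mathbb E_b\big[\phi'(u)^p\phi'(\tilde u)^p|\mathbf h|^{-1-\eta}\big]\le C\langle\mathbf U\rangle^{-\alpha}\big(1+|U-\tilde U|^{-\eta}\big).
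$$
Now apply Hölder's inequality with exponents $p_1/p$ and $r=p_1/(p_1-p)$. For $p$ close to $(1+\alpha)/2$ we have $\eta r<1$, so $\mathbb E|U-\tilde U|^{-\eta r}\le Cd^{-1}$. This proves (12).

Finally, (7) and (11) give $\mathbb E(\rho\tilde\rho)^p\le Cd^{-C}$. If $d\ge4\delta$, Jensen's inequality gives $\mathbb E(Q\tilde Q)^p\le C\delta^{2p}d^{-C}$. If $d<4\delta$, this bound is trivial after increasing $C$. ∎

In particular, $u(x\pm\delta)-u(x)$ is stable with scale at most $C\delta$.

### A.3 Proof of L3)

**A pathwise bound.** Put $\psi=(\phi')^\alpha$. For $\Phi\in\{\phi,\psi\}$ we have $|\Phi'(s)|+|\Phi''(s)|\le Ce^{-2|s|}$. We claim that
$$
|\Delta(\Phi\circ u)|\le CX.\tag{13}
$$
The left side is clearly at most $CQ$. Let $m$ be the minimum of $|u|$ on $[x-\delta,x+\delta]$, and let $\omega$ be the oscillation of $u$ there. Then $Q\ge ce^{-m}(\omega\wedge1)$. If $\omega\le1$, Taylor's formula bounds the left side of (13) by $Ce^{-|u|}|\Delta u|+Ce^{-2m}\omega^2$. If $\omega>1$, the left side is at most $C\int_{|s|\ge m}|\Phi'|\le Ce^{-2m}$. This proves (13).

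**Upper bounds.** At layer $1$ we have $\Delta u=0$. So L2) and (13) give
$$
\mathbb E|\Delta h^{(1)}|^\alpha\le C\delta^{2\alpha}\lambda\le C\delta^{1+\alpha+c},\tag{14}
$$
and $s_2\le Cr_2$. If $l\ge2$ and $s_l\le Cr_l$, then
$$
\mathbb EX^\alpha\le C\,\mathbb E(|\Delta u|\wedge1)^\alpha+C\,\mathbb EQ^{2\alpha}\le Cr_l^\alpha\lambda=Cr_{l+1}^\alpha.\tag{15}
$$
Thus $s_{l+1}\le Cr_{l+1}$. Also $\mathbb EX\le C(s_l+\delta^2)\le Cr_l$.

**Two points.** We have
$$
X\tilde X\le e^{-|u|}|\Delta u\,\Delta\tilde u|+Q^2\tilde X+\tilde Q^2X.
$$
Let $p$ be as in L2), and let $\theta>0$ be small. Since $\tilde X\le2\tilde Q$,
$$
(Q^2\tilde X)^{\alpha/2}\le C(Q\tilde Q)^{\theta p}\,\tilde X^{\alpha/2-\theta p}\,Q^{\alpha-\theta p}.
$$
Apply Hölder's inequality with weights $\theta$, $\frac12-\theta p/\alpha$ and $\frac12-\theta+\theta p/\alpha$. The resulting moments are $\mathbb E(Q\tilde Q)^p$, $\mathbb E\tilde X^\alpha$ and $\mathbb EQ^q$, where $q\to2\alpha>1+\alpha$ as $\theta\to0$. By L2) and (15),
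$$
\mathbb E(Q^2\tilde X)^{\alpha/2}\le C(\delta^{2p}d^{-C})^\theta(\delta^{1+\alpha}\lambda^C)^{1-\theta}\le C\delta^{1+\alpha+c}d^{-C}.
$$
The variables are bounded, so the same bound holds with any exponent $\beta\ge\alpha/2$. For $\beta$ close to $\alpha/2$ it is at most $Cr_l^{2\beta}d^{-C}$. The term $\tilde Q^2X$ is symmetric.

For the remaining term, (7) and L1) give
$$
\mathbb E\big[e^{-\beta|u|}|\Delta u\,\Delta\tilde u|^\beta\big]\le Cr_l^{2\beta}+C\,\mathbb E\big[|\Delta g\,\Delta\tilde g|^\beta|g|^{\alpha-2\beta}\big].
$$
There is $\beta_1>\alpha/2$ with $\mathbb E|\Delta g\,\Delta\tilde g|^{\beta_1}\le Cr_l^{2\beta_1}d^{-C}$. For $l=2$ this follows from (14), boundedness and the Cauchy–Schwarz inequality. For $l\ge3$ it follows from the induction hypothesis and (13). Moreover $\mathbb E|g|^{-1/2}\le C$, because $u^{(l-1)}(x)$ has a bounded density. For $\beta$ close to $\alpha/2$, Hölder's inequality now bounds the last expectation by $Cr_l^{2\beta}d^{-C}$.

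**Lower bound.** We show that, for $l\ge2$ and each $\theta\in(0,1)$,
$$
\mathbb E\big[|\Delta h|^\alpha;|\Delta h|\ge\delta^\theta\big]\ge c_\theta\,\delta^{1+\alpha}\lambda^{l-2}.\tag{16}
$$
We use (2) with sets $\mathcal A$ such that $\mu(\mathcal A)\to0$. With probability bounded below, the series for $u$ has no point in $\mathcal A$, $|u(x)|\le1$, and $|u(x\pm\delta)-u(x)|\le C\delta$. On this event we add a point $(W,g)\in\mathcal A$.

For $l=2$, write $g(x)=\phi(wx+b_0)$ and take
$$
\mathcal A=\{20\le W\delta\le40,\ \ 1\le w\le2,\ \ \delta/3\le wx+b_0\le2\delta/3\}.
$$
Then $\mu(\mathcal A)\asymp\delta^{1+\alpha}$. The function $u+Wg$ is at least $3$ at $x$ and $x+\delta$, and at most $-3$ at $x-\delta$. So $|\Delta\phi(u+Wg)|\ge1$, which gives (16).

For $l\ge3$, take $\mathcal A=\{\delta^{\theta/2}\le W\le\delta^{\theta/3},\ |\Delta g|\ge\delta^{\theta/4}\}$. Its measure tends to zero by (13), (15) and Markov's inequality. Taylor's formula gives
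$$
\Delta\phi(u+Wg)=\phi'(u+Wg)\,W\Delta g+O(W^2+\delta).
$$
Hence $|\Delta\phi(u+Wg)|\ge cW|\Delta g|\ge\delta^\theta$. The integral of $W^\alpha\nu(dW)$ over the allowed range is $c\theta\lambda$. So (16) follows from (16) at layer $l-1$ with $\theta/4$. By (1), it gives $s_{l+1}\ge cr_{l+1}$. ∎

### A.4 Proof of L4)

Put $B=\Delta g(x)/s_l(x)$, so that $\sigma_w^\alpha\mathbb E|B|^\alpha=1$. We have $s_l\ge cr_l$ and $r_{l-1}/r_l\to0$. By (13) and L3) at layer $l-1$,
$$
\mathbb E|B|^{\alpha/2}\to0,\qquad \mathbb E|\tilde B|^{\alpha/2}\to0,\qquad\mathbb E|B\tilde B|^{\alpha/2}\to0.
$$
The inequality $\big||y+z|^\alpha-|y|^\alpha-|z|^\alpha\big|\le C|yz|^{\alpha/2}$ then gives, for all real $a,\tilde a,\tau,\tilde\tau$,
$$
\sigma_w^\alpha\mathbb E|ag+\tilde a\tilde g+\tau B+\tilde\tau\tilde B|^\alpha\to\sigma_w^\alpha\mathbb E|ag+\tilde a\tilde g|^\alpha+|\tau|^\alpha+|\tilde\tau|^\alpha.
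$$
By (1), this is the required convergence of characteristic functions. ∎

### A.5 Proof of L5)

Fix $t$ and put $\Phi_W(s)=W\phi(s)+tW^\alpha\psi(s)$. Since $\psi'=-2\alpha\phi\psi$,
$$
\Phi_{W_j}'(u_j)=S_j(1-tz_j).
$$
For a small $\epsilon\in(0,1]$, to be fixed below, define two functions of a marked point $(W,u)$:
$$
k_{\delta,x}=\exp\Big\{\mathrm i\epsilon\frac{\Delta(\Phi_W\circ u)(x)}{s_l(x)}\Big\}-1,\qquad k_x=\exp\{-\epsilon^\alpha|\Phi_W'(u(x))|^\alpha\}-1.
$$
Both are continuous functions of $x$ with values in $L^2(\mu)$. Comparing the definition of $\mathcal E$ with (5), we find
$$
\mathcal E(k_{\delta,x})=c_\delta(x)\exp\Big\{\mathrm i\epsilon\frac{\Delta(F+tV_0)(x)}{s_l(x)}\Big\},\qquad\mathcal E(k_x)=c(x)e^{-\epsilon^\alpha V_t(x)},
$$
with deterministic non-zero factors $c_\delta(x)$ and $c(x)$. We claim that, for every subinterval $J'\subset J$,
$$
\int_{J'}\mathcal E(k_{\delta,x})\,dx\longrightarrow\int_{J'}\mathcal E(k_x)\,dx\quad\text{in }L^2.\tag{17}
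$$
The left side is determined by $F+tV_0$, hence so is the right side. By (3), $\mathcal E(k_x)$ is $L^2$-continuous in $x$. Shrinking $J'$ to a point therefore proves L5).

By (3), the squared $L^2$ distance in (17) is
$$
\iint_{J'\times J'}\Big(e^{(k_{\delta,x},k_{\delta,\tilde x})_\mu}-e^{(k_{\delta,x},k_{\tilde x})_\mu}-e^{(k_x,k_{\delta,\tilde x})_\mu}+e^{(k_x,k_{\tilde x})_\mu}\Big)dx\,d\tilde x.\tag{18}
$$

**The integrand tends to zero for $x\ne\tilde x$.** Fix $W$. By Taylor's formula, $\Delta(\Phi_W\circ u)=\Phi_W'(u)\Delta u+O_P(\delta^2)$, and $\delta^2=o(s_l)$. By L4), the expectations of $k_{\delta,x}\overline{k_{\delta,\tilde x}}$ and of $k_{\delta,x}k_{\tilde x}$ both converge to $\mathbb E[k_xk_{\tilde x}]$.

The range $W>1$ has finite $\nu$-measure and the integrands are bounded. For $W\le1$, (13) gives
$$
|k_{\delta,x}|\le C\big(1\wedge\epsilon WX/r_l\big),\qquad|k_x|\le CW^\alpha.
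$$
Thus, by L3),
$$
\mathbb E|k_{\delta,x}k_{\delta,\tilde x}|\le CW^{2\beta}d^{-C},\qquad\mathbb E|k_{\delta,x}k_{\tilde x}|\le CW^{1+\alpha}.\tag{19}
$$
Both bounds are $\nu$-integrable on $(0,1]$, because $2\beta>\alpha$. So all four inner products in (18) converge to $(k_x,k_{\tilde x})_\mu$. The last three are also uniformly bounded.

**The integrand is dominated.** It remains to bound the first inner product near the diagonal. The constants below do not depend on $\epsilon$.

Take $W_0=d^{C_0}$, with $C_0$ so large that, by (19), the range $W\le W_0$ contributes at most $C$. On $W_0<W\le1$ we use the Cauchy–Schwarz inequality and $X\le|\Delta u|+Q^2$. The stable tail of $\Delta u$ gives
$$
\int_{W_0}^1\mathbb E\big(1\wedge\epsilon W|\Delta u|/r_l\big)^2\nu(dW)\le C\epsilon^\alpha\log(1/d).
$$
For $Q^2$ we use both $\int_0^\infty(1\wedge aW)^2\nu(dW)=Ca^\alpha$ and $(1\wedge y)^2\le y$. With L2), they give
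$$
\int_{W_0}^1\mathbb E\big(1\wedge\epsilon WQ^2/r_l\big)^2\nu(dW)\le C\min\big(\epsilon^\alpha\lambda,\ W_0^{-\alpha}\delta^{1-1/\alpha}\big).
$$
Either the second entry is at most $1$, or $\lambda\le C\log(1/d)$. Altogether,
$$
|(k_{\delta,x},k_{\delta,\tilde x})_\mu|\le C+C\epsilon^\alpha\log(1/d).
$$
Choose $\epsilon$ with $C\epsilon^\alpha\le1/2$. The integrand of (18) is then bounded by $Cd^{-1/2}$, and (17) follows by dominated convergence. ∎

## B Local recovery: $l\le2$

### B.1 Reduction to an approximation property

Let $v$ be in layer $l$. By (1), $u^{(l+1)}$ has the law of
$$
b+\sum_ja_jZ_jg_j,\qquad a_j=W_j/\|Z\|_\alpha,
$$
where the $Z_j$ are iid standard Gaussian and the $g_j$ are iid copies of $h^{(l)}$. Given $(a_j,g_j)_j$, let $\mathcal H$ be the Hilbert space of functions $\sum_jc_ja_jg_j$ on $D$ with $c\in\ell^2$, equipped with the quotient norm. Since $\sum_ja_j^2<\infty$, it embeds continuously in the bounded functions. Below, $K$ denotes a finite random constant.

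We may enlarge $D$. We shall find a deterministic normed space $\mathcal V$, continuously embedded in $C(D)$ and containing $h^{(l)}|_D$ a.s., for which the following holds a.s.:
$$
\forall F\in\mathcal V\ \ \exists G\in\mathcal H:\qquad\|F-G\|_{\mathcal V}\le\tfrac12\|F\|_{\mathcal V},\qquad\|G\|_{\mathcal H}\le K\|F\|_{\mathcal V}.\tag{20}
$$
This suffices. Iterating (20) gives $\mathcal V\subset\mathcal H$. The Gaussian law of $(Z_j)_j$ is quasi-invariant under $\ell^2$ shifts. Hence the law of $u^{(l+1)}|_D$ is quasi-invariant under every shift in $\mathcal V$.

Now let $v$ be the $j$-th child of a unit $p$, and condition on $\Theta_{p1},\dots,\Theta_{pj}$. The first $j$ terms of $u_p$ form an element of $\mathcal V$. The remainder has the law of $u^{(l+1)}$ conditioned on all its weights being smaller than $W_{pj}$, an event of positive probability. So the conditional law of $u_p|_D$ given $\Theta_v$ is absolutely continuous with respect to its unconditional law.

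The same holds for $f|_D$, which is a function of $u_p|_D$ and of parameters independent of $(\Theta_v,u_p)$. Bayes' formula gives Theorem 2.

### B.2 Proof of (20): $l=1$

Let $D$ be a closed ball centered at zero, and $\mathcal V=C^r(D)$ with $r$ chosen below. Write $g_\theta(x)=\phi(w\cdot x+b)$ for $\theta=(w,b)$, so that $g_j=g_{\theta_j}$.

The density of $\theta_j$ has a polynomial lower bound. By the Borel–Cantelli lemma, there is $k_0=k_0(I,\alpha)$ with the following property a.s. For all $R\ge1$, every ball of radius $1/R$ centered within distance $R$ of the origin contains some $\theta_j$ with $j\le KR^{k_0}$.

Fix $\omega\in\mathbb R^I$ and put $B=M\langle\omega\rangle$, where $M$ is large. We have
$$
e^{\mathrm i\omega\cdot x}=\gamma^{-1}\int\phi'(\omega\cdot x+b)e^{-\mathrm ib}db,\qquad\gamma=\int\phi'(s)e^{-\mathrm is}ds=\frac{\pi}{\sinh(\pi/2)}.
$$
Restricting the integral to $|b|\le B$ makes an error of at most $CB^re^{-B}$ in $C^r(D)$. After an integration by parts, the restricted integral is a complex mixture of functions $g_\theta$ with $|\theta|\le2B$. The mixing measure has total variation at most $CB$.

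Choose points $\xi_i$ in the unit ball of $\mathbb R^{I+1}$ that are unisolvent for polynomials of degree at most $r+1$. There is $\eta>0$ such that all their $\eta$-perturbations are unisolvent, with bounded Lagrange coefficients. For each $\theta$ in the mixture, let $\theta_{j_i}$ be the first parameter within $\eta/B$ of $\theta+\xi_i/B$. Lagrange interpolation and Taylor's formula in $\theta$ give bounded coefficients $\gamma_i$ such that
$$
\Big\|g_\theta-\sum_i\gamma_ig_{j_i}\Big\|_{C^r}\le CB^{-r-2}B^r,\qquad\Big\|\sum_i\gamma_ig_{j_i}\Big\|_{\mathcal H}\le KB^{k_0/\alpha}.
$$
Integrating against the mixing measure, we obtain $G_\omega$ in the complexification of $\mathcal H$ with
$$
\|e^{\mathrm i\omega\cdot x}-G_\omega\|_{C^r}\le C/M,\qquad\|G_\omega\|_{\mathcal H}\le K(M\langle\omega\rangle)^{1+k_0/\alpha}.
$$
The last exponent does not depend on $r$, so we may choose $r>I+1+k_0/\alpha$.

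Every $F\in C^r(D)$ has a compactly supported extension $\int e^{\mathrm i\omega\cdot x}\hat F(\omega)d\omega$ with $|\hat F(\omega)|\le C\|F\|_{C^r}\langle\omega\rangle^{-r}$. For large $M$, the function $G=\mathrm{Re}\int G_\omega\hat F(\omega)d\omega$ satisfies (20). ∎

### B.3 Proof of (20): $l=2$

Let $D$ be a compact interval in the interior of a compact interval $D^+\not\ni0$. Since $\alpha>1$, we can fix
$$
\tfrac32+\tfrac1\alpha<s<s'<\tfrac52 .
$$
Let $\mathcal V$ be the Sobolev space $H^s(D)$. We use that $F\mapsto\phi\circ F$ is continuous on $H^{s'}$ of a compact interval.

**Regularity.** Let $\varrho$ be the distance from $0$ to $wD^++b$. Interpolation between the second and third derivatives gives
$$
\|\phi(wx+b)\|_{H^{s'}(D^+)}\le C+C\langle w\rangle^{s'-1/2}e^{-\varrho}.
$$
Since $\varrho\ge c|w|-|b|$, we have $\mathbb E_be^{-\alpha\varrho}\le C\langle w\rangle^{-\alpha}$. As $s'<5/2$, the norm has a finite moment of order $\alpha$. The squared norms of the terms of the symmetric series $u^{(2)}$ are therefore a.s. summable, and the series converges in $H^{s'}(D^+)$. Thus $h^{(2)}\in H^{s'}(D^+)$ a.s.

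**Density.** The support of $u^{(2)}$ in this space contains $0$. By (2), it contains $W\phi(A/W)$ for every affine $A$ and $W>0$. Letting $W\to\infty$, it contains $A$. So the closure of $\{g_j\}$ a.s. contains every $\phi(A)$.

Any $\Upsilon\in C_c^3(\mathbb R)$ is the limit, as $\tau\to0$, of
$$
\tfrac12\int\Upsilon'(t)\,\phi((y-t)/\tau)\,dt.\tag{21}
$$
Hence the span of the $g_j$ is dense in $\mathcal V$.

**Steep steps.** Put
$$
\|e\|_*=\sup_{m\in\mathbb Z}\langle m\rangle^2\|e\|_{H^{s'}([m-1,m+1])},
$$
where the supremum is over intervals contained in the domain of $e$. Call a function $g$ on $D^+$ an $\eta$-step at $(x_0,\delta)$ if $\|g(x_0+\delta\,\cdot)-\phi\|_*\le\eta$. We claim that, for small $\delta$ and uniformly for $x_0$ near $D$,
$$
\Pr\big(h^{(2)}\text{ is an }\eta\text{-step at }(x_0,\delta)\big)\ge c_\eta\delta^{1+\alpha}.\tag{22}
$$
Use (2) with $\mathcal A=\{W\ge1/(4\delta)\}$. With probability bounded below, a copy $R$ of $u^{(2)}$ has no point in $\mathcal A$ and satisfies $\|R\|_{H^{s'}}\le C$. Add a point $(W,w,b)$ with
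$$
1\le w\le2,\qquad|Ww\delta-1|\le\eta',\qquad|W(wx_0+b)+R(x_0)|\le\eta'.
$$
These points have measure at least $c_{\eta'}\delta^{1+\alpha}$.

In the variable $y=(x-x_0)/\delta$, the new pre-activation $P(y)$ tends to $y$ locally in $H^{s'}$ as $\eta',\delta\to0$. On its whole domain it satisfies $\mathrm{sgn}(y)P(y)\ge c|y|-C$ and $\|P\|_{H^{s'}([m-1,m+1])}\le C\langle m\rangle$. So the norm of $\phi(P)-\phi$ on $[m-1,m+1]$ is at most $Ce^{-c|m|}$, and tends to zero for each $m$. This proves (22).

**Approximation.** Take a compactly supported $C^3$ orthonormal wavelet $\Upsilon$ (Meyer, 1992). After extending $F\in\mathcal V$ to the line, we can write on $D$
$$
F=F_0+\sum_{n>n_0}\sum_kc_{nk}\Upsilon(2^nx-k),\qquad\sum_{n,k}2^{n(2s-1)}c_{nk}^2\le C\|F\|_{\mathcal V}^2.
$$
Only wavelets whose support meets $D$ appear. The function $F_0$ lies in a finite-dimensional space depending on $n_0$, and $\|F_0\|_{\mathcal V}\le C\|F\|_{\mathcal V}$.

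Given $\eta>0$, a Riemann–Stieltjes sum for (21) gives a finite combination $\sum_i\gamma_i\phi((y-t_i)/\tau)$, with $\sum_i\gamma_i=0$, that is within $\eta$ of $\Upsilon$ in $\|\cdot\|_*$.

Fix a much smaller $\eta''>0$. By (22) and the Borel–Cantelli lemma, there is a.s. an $n_0$ with the following property. For all $n>n_0$ and all $k,i$, some $g_j$ with $j\le n^22^{n(1+\alpha)}$ is an $\eta''$-step at $(2^{-n}(k+t_i),2^{-n}\tau)$. Combining these steps with the coefficients $\gamma_i$ gives $G_{nk}\in\mathcal H$ such that, on a fixed neighbourhood of $D$,
$$
G_{nk}(x)=(\Upsilon+e_{nk})(2^nx-k),\qquad\|e_{nk}\|_*\le2\eta.
$$
Being an $\eta''$-step fixes $\delta$ up to a factor $2$, and $x_0$ up to a multiple of $\delta$. So each $g_j$ is used a bounded number of times. Since $2s-1>2+2/\alpha$,
$$
\Big\|\sum_{n,k}c_{nk}G_{nk}\Big\|_{\mathcal H}^2\le K\sum_{n,k}c_{nk}^2\,n^{4/\alpha}2^{2n(1+1/\alpha)}\le K\|F\|_{\mathcal V}^2.
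$$
Let $E_n=\sum_kc_{nk}e_{nk}(2^nx-k)$. Young's inequality and rescaling give
$$
\|E_n\|_{H^\sigma(D)}\le C\eta\,2^{n(\sigma-1/2)}\Big(\sum_kc_{nk}^2\Big)^{1/2},\qquad\sigma\in\{0,s'\}.
$$
Real interpolation between $L^2$ and $H^{s'}$ then gives $\|\sum_nE_n\|_{H^s}\le C\eta\|F\|_{\mathcal V}$, with $C$ independent of $\eta$ and $n_0$. Choose $\eta$ with $C\eta\le1/4$.

Finally, by density and finite dimension, $F_0$ is within $\|F\|_{\mathcal V}/4$ of an element whose $\mathcal H$-norm is at most $K\|F\|_{\mathcal V}$. This proves (20). ∎

## C Global recovery

### C.1 Proof of Lemma 1

Let $g_1,\dots,g_n$ be iid copies of $h^{(l)}$. Let $N_l(n)$ be the number of sup-norm balls of radius $1/n$ needed to cover $\{(g_1(x),\dots,g_n(x)):x\in\mathbb R^I\}$. We prove the lemma by induction on $l$, together with the bound
$$
\Pr(N_l(n)>n^{C})\le n^{-2},\qquad n\ge2.
$$
For $l=1$, the sets $\{g_j=k/n\}$ are at most $2n^2$ hyperplanes. They cut $\mathbb R^I$ into $O(n^{2I})$ cells, which gives the bound.

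Assume the bound at layer $l$. Since always $N_l(n)\le n^n$, we have $\mathbb E\log N_l(n)\le C\log n$. The number $N_l(n)$ does not change when signs of the $g_j$ are flipped. The maximal inequality for Rademacher sums therefore gives
$$
\mathbb E\Big\|\sum_{j\le n}a_jg_j\Big\|_\infty\le C\|a\|_2\sqrt{\log n}
$$
for deterministic $a$. We have $\mathbb EW_j^2\le Cj^{-2/\alpha}$ for large $j$, and $2/\alpha>1$. Summing over dyadic blocks and using Lévy's inequality, we obtain uniform convergence at layer $l+1$. We also obtain $\mathbb E\|\sum_{j>m}W_jg_j\|_\infty\le m^{-c}$ for large $m$.

Take $n$ copies of $u^{(l+1)}$ and let $m$ be a large power of $n$. With probability at least $1-n^{-2}/2$, every copy has all its weights at most $m$, and its terms beyond the $m$-th contribute at most $1/(2n)$. Complete the $nm$ leading children to a family of $2nm^2$ iid copies. Since $\phi$ is $1$-Lipschitz, $N_{l+1}(n)\le N_l(2nm^2)$ on this event. This gives the bound at layer $l+1$. ∎

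### C.2 Networks of width one

A *chain* of length $L\ge2$ is a function $H=c_L+a_Lg_{L-1}$, where
$$
g_0(t)=t,\qquad g_k=\phi(c_k+a_kg_{k-1}),
$$
all $c_k$ are real and all $a_k$ are positive.

**Lemma 2.** *A chain determines its length and all its parameters.*

*Proof.* Put $\Sigma_0=\emptyset$ and
$$
P_k=\{t\in\mathbb C\setminus\Sigma_{k-1}:c_k+a_kg_{k-1}(t)\in\mathrm i\pi(\mathbb Z+\tfrac12)\},\qquad\Sigma_k=\Sigma_{k-1}\cup P_k.
$$
By induction, $\Sigma_k$ is closed and countable, and $g_k$ is holomorphic and non-constant on its complement. The points of $P_k$ are isolated in $\Sigma_k$ and are poles of $g_k$. They accumulate at each pole of $g_{k-1}$, because $g_{k-1}$ takes all large values near a pole. Hence $P_k$ is dense in $\Sigma_k$, and the set of accumulation points of $\Sigma_k$ is $\Sigma_{k-1}$.

The complement of a closed countable set in $\mathbb C$ is connected. So $H$ determines $\Sigma_{L-1}$, as the set of points near which its continuation is unbounded. Passing repeatedly to accumulation points gives $L$ and
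$$
\Sigma_1=\{(\mathrm i\pi(k+\tfrac12)-c_1)/a_1:k\in\mathbb Z\}.
$$
This set gives $(a_1,c_1)$. Then $H\circ g_1^{-1}$ is a shorter chain, or an affine function, and is known on $(-1,1)$. We conclude by induction. ∎

### C.3 Proof of Theorem 3

Call an array of parameters, of any depth, *regular* if:

- all its series converge uniformly;
- the weights of the children of each unit are positive and strictly decreasing;
- the first-layer vectors $w_v$ are non-zero and pairwise non-parallel.

Regular arrays form a Borel set, which has probability one when $I\ge2$. By the Lusin–Souslin theorem, it suffices to show that two regular arrays with the same output $f$ coincide.

For $\theta\ne0$, uniform convergence shows that
$$
f^\theta(y)=\lim_{R\to\infty}f(R\theta+y)
$$
exists. It is computed by replacing the output of each first-layer unit by $\mathrm{sgn}(w_v\cdot\theta)$ if $w_v\cdot\theta\neq0$, and by $\phi(b_v+w_v\cdot y)$ otherwise.

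Let $v$ be a first-layer unit of the first array. Choose a non-zero $\theta\perp w_v$ that is orthogonal to no first-layer vector of either array, except those parallel to $w_v$. This excludes only countably many proper subspaces of $w_v^\perp$.

In the first array, all units off the path from $v$ to the root now have constant outputs. So $f^\theta$ is a chain in the variable $w_v\cdot y/|w_v|$. Its slopes are $|w_v|$ and the weights along the path, and its first offset is $b_v$.

This function is not constant. The second array therefore has a first-layer unit $v'$ with $w_{v'}$ parallel to $w_v$, and $v'$ is unique. Chains are increasing, so the two vectors have the same orientation. By Lemma 2, the depths agree, $(w_v,b_v)=(w_{v'},b_{v'})$, and the weights and offsets along the two paths agree.

The same argument applies with the arrays exchanged. So the two arrays have the same set of sequences of weights along paths from the root. Children are labelled by decreasing weight. Hence $v'=v$, and all weights and all first-layer biases agree.

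Finally, the offset of the chain at a unit $p$ is $b_p$ plus the limiting contribution of the children of $p$ off the path. By induction on the layer, this contribution is the same in both arrays. Hence so is $b_p$. ∎
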